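# REINFORCEMENT LEARNING WITH ABSTENTION AND RESETS IS POLYNOMIAL IN THE SIZE OF ONE TRAJECTORY TREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider reinforcement learning (RL) with abstention on state spaces too large for tabular guarantees. The agent may reset to states it has already seen, and the admissible actions may depend on the state. Let $W$ be the expected size of one *trajectory tree*, obtained by trying every admissible action once at every state reached. Given an upper bound $\overline W\ge W$, we prove that $(\overline W/\varepsilon)^{O(1)}$ expected interactions suffice to estimate the optimal value and to play an episode near-optimally, both to within $\varepsilon$ times the horizon. The bound uses no function class and has no further dependence on the numbers of states, actions or steps. Its exponent is a large absolute constant. As consequences, one can compete with all policies that correct a base policy at most $m$ times at a cost exponential only in $m$, and with all deterministic policies covered by a reference model at a cost polynomial in the coverage, the horizon and $1/\varepsilon$. We also show that resets are necessary and that polynomial dependence on $W$ is unavoidable in the worst case. The latter holds even when the problem without abstention is linear Bellman complete in dimension one and all of its policies are optimal.

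## 1 INTRODUCTION

An agent that may give up does not have to finish a task that is going badly. This option is classical in prediction (Chow, 1970), and it is now used to cut short unpromising reasoning traces of language models (Davidov et al., 2026).

Anonymous (2027) formalized episodic RL with abstention. They showed that, in a tabular Markov decision process (MDP), the leading term of the regret bound scales with the expected number $d^\star$ of steps that an optimal policy takes before abstaining. Their bounds grow with the number of states, and they leave large state spaces open.

The motivating applications, however, have a different state for every history. They also have a helpful feature: the agent often has few real alternatives. It follows a base policy, overrides it occasionally, and may stop. In a deterministic environment, it could try all of these alternatives and keep the best. In a stochastic environment, this confuses good decisions with good luck. The standard remedy resamples every transition many times, at a cost exponential in the horizon even when the alternatives are few. This leads to our question:

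*Does the cost of deciding how to act and when to abstain depend only on how many alternatives the agent has?*

**Table 1:** Interactions needed for error $\varepsilon H$ with resets, at constant confidence. Here $A$ is the number of base actions, $H$ is the horizon, and $W$ is the expected trajectory tree size, taken as known. For the class $\Pi$ of all admissible policies, $\log|\Pi|$ grows with the number of states.

| Method | Scope | Interactions | Reference |
|---|---|---|---|
| Sparse sampling | Any MDP | $(AH/\varepsilon)^{O(H)}$ | Kearns et al. (2002) |
| Trajectory trees | Finite class $\Pi$ | $O(W\varepsilon^{-2}\log\lvert\Pi\rvert)$ | Kearns et al. (1999) |
| Dual expansion | $A=1$ | $e^{O(\varepsilon^{-2})}H^{O(1/\varepsilon)}$ | Chen & Goldberg (2018) |
| Multilevel thinning | Any MDP | $(W/\varepsilon)^{O(1)}$ | Theorem 2 |
| Lower bound | Worst case | $\Omega(W/\varepsilon^2)$ | Theorem 3 |

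With resets, the answer is yes, up to a polynomial. Our contributions are as follows.

- **Reference-dependent Upper Bound (Theorem 1).** Given a reference policy, we optimize the return collected on trajectories whose actions have reference probability at least $1/B$, using $H(B/\varepsilon)^{O(1)}$ expected interactions.
- **Instance-dependent Upper Bound (Theorem 2).** Given only a bound $\overline W\ge W$, we compete with the optimal policy using $(\overline W/\varepsilon)^{O(1)}$ expected interactions.
- **Illustrative Examples (Section 6).** We treat a fixed base policy, a base policy with $m$ corrections, and deterministic policies covered by a reference model.
- **Lower Bounds (Section 7).** Polynomial dependence on $W$ is necessary, and two standard linearity assumptions on the base MDP do not remove it. Without resets, the number of states cannot be removed from the bounds.

## 2 RELATED WORKS

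**Abstention and optimal stopping.** Davidov et al. (2026) analyze a rule that thresholds a known value function. With one base action, choosing when to abstain is an optimal stopping problem. For this case, Chen & Goldberg (2018) give a simulation algorithm that is independent of the state space and polynomial in $H$ at fixed accuracy. AmaniHamedani et al. (2026) obtain multiplicative approximations from iterated dual martingales. Cetin et al. (2025) treat online packing with error proportional to the horizon, at a cost exponential in a power of $1/\varepsilon$. In these works, decisions do not change the law of the underlying process. In ours they do.

**Planning in large MDPs.** Sparse sampling and its adaptive refinements (Kearns et al., 2002; Grill et al., 2016) avoid dependence on the number of states. Multilevel estimators improve the dependence on accuracy at a fixed horizon (Syed & Wang, 2023), and Lev-Yehudi & Indelman (2026) address long horizons using transition densities. Kearns et al. (1999) introduced trajectory trees, and the spanning capacity of Jia et al. (2023) is a worst-case relative of their size. The upper bounds in both papers also pay for the statistical complexity of a policy class. Our result removes that factor for the class of all admissible policies. Examples 2 and 3 are stochastic counterparts of limited discrepancy search (Harvey & Ginsberg, 1995) and Levin tree search (Orseau et al., 2018).

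**Techniques we build on.** Our outer iteration is a version of the dual iteration of Chen & Glasserman (2007), which rests on martingale duality (Rogers, 2002; Haugh & Kogan, 2004). We analyze it by a threshold argument in the tradition of prophet inequalities (Hill & Kertz, 1983). We also use multilevel estimation (Giles, 2008), recentering at an approximate value function (Sidford et al., 2018), heavy-path decomposition (Sleator & Tarjan, 1983), stopping at randomly offered times (Dupuis & Wang, 2002), and sampling in proportion to subtree size (Knuth, 1975).

## 3 PRELIMINARIES

**Notations.** The notation $O(\cdot)$ hides absolute constants only. Throughout, $\varepsilon,\delta\in(0,1/2]$.

**MDP with Abstention.** We use the model of Anonymous (2027), with state-dependent action sets. There is a finite state space of size $S$, a set $\mathcal A$ of $A$ base actions, and a horizon $H$. At step $h$ in state $s$, the agent has two kinds of choices.

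- It may play a base action $a$ from an admissible set $\mathcal A_h(s)\subseteq\mathcal A$, which may be empty. It then receives $r_h(s,a)\in[0,1]$ and moves according to $P_h(\cdot\mid s,a)$.
- It may always play the abstention action $\widetilde a$. It then receives $G_h(s)\in[0,H-h+1]$ and the episode ends.

The return $R$ of an episode lies in $[0,H]$. We write $V^\star$ for the optimal expected return from the initial state $s_1$. We write $d^\star$ for the largest expected number of base actions played by an optimal policy.

**Interaction with Resets.** One *interaction* names a previously observed pair $(h,s)$ and an admissible base action $a$, and returns a fresh sample from $P_h(\cdot\mid s,a)$. Rewards, fallback values and admissible sets can be read at observed states. Nothing else about the MDP is known.

**Objective.** A procedure *$\varepsilon$-attains* a value $v$ at cost $n$ if it can perform both of the following tasks.

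1. For any $\delta$, estimate $v$ to within $\varepsilon H$ with probability at least $1-\delta$, using at most $n\log(2/\delta)$ interactions in expectation.
2. Play one episode with expected return at least $v-\varepsilon H$, using at most $n$ additional interactions in expectation.

## 4 ALGORITHM

The algorithm takes a budget $B\ge1$ and a reference policy $\mu$ over the admissible base actions and $\widetilde a$. The probabilities of $\mu$ can be read at observed histories. For a history $z$, let $\mu(z)$ be the product of the reference probabilities of its actions. Transition probabilities are not included.

**Reduction to Continuing or Exiting.** Give action $a$ at history $z$ the weight $\lfloor B\mu(z)\mu(a\mid z)\rfloor$, and discard actions of weight zero. We organize what remains into a tree.

A *nonterminal node* $x$ consists of a history and a set of at least two remaining actions. Let $w(x)$ be their total weight and $w'(x)$ their smallest weight. There are two moves: *exit*, which plays the lightest action, and *continue*, which deletes it from the set. Whenever only one action remains, it is played automatically. Let $P'$ and $P$ be the kernels of these two moves. Either can be sampled with at most $H$ interactions.

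A *terminal node* has weight one. It is either a finished episode, with loss $1-R/H$, or a history at which all actions were discarded, with loss $1$. By construction,

$$1\le w'(x)\le \tfrac12w(x),\qquad w(y)\le w'(x)\ \text{ for }y\sim P'(\cdot\mid x),\qquad w(y)\le w(x)-w'(x)\ \text{ for }y\sim P(\cdot\mid x).\tag{1}$$

The optimal expected loss satisfies $D^\star=\min\{g^\star,PD^\star\}$, where $g^\star=P'D^\star$. At terminal nodes, $D^\star=g^\star$ is the loss. This is a stopping problem whose exit values are themselves planning problems.

Let $\mathcal X_L=\{x:w(x)\le2^L\}$. For nonterminal $x\in\mathcal X_L$, define

$$\ell(x)=L-\lceil\log_2w'(x)\rceil\in\{1,\dots,L\}.$$

The exit from $x$ lands in $\mathcal X_{L-\ell(x)}$. Exits with small $\ell(x)$ are the expensive ones to evaluate.

**Multilevel Approximation.** Put $\theta=3/4$. We build functions $F_{L,k}$ within $\theta^k$ of $D^\star$ on $\mathcal X_L$. They are never stored. Each difference $F_{L,k+1}-F_{L,k}$ is represented by a randomized subroutine with that mean. The next difference comes from subtracting $F_{L,k}$ and solving the residual stopping problem in hindsight on a sampled path.

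**Thinning.** Evaluating the previous level along an entire path would multiply the cost by the path length at every level. We therefore thin the path in stages, until only a constant number of nodes per unit of residual cost remain.

**Postponing Expensive Exits.** Exits can be nested $\log_2B$ deep. Even a polynomial stopping algorithm, used recursively as a black box, would therefore give only a quasi-polynomial bound. We exploit the fact that a path contains few expensive exits. Early stages keep all of them and evaluate them coarsely. They are evaluated accurately only in late stages, which are called rarely.

> **Algorithm 1: Multilevel Thinning (one sample of $F_{L,k+1}-F_{L,k}$ at a node $x$)**
>
> 1. Set $P_0=P$ and $e_0=\max\{k,L\}$. Set $e_{j+1}=\lfloor e_j/2\rfloor$ until $e_J=0$.
> 2. For $j=0,\dots,J$, define the following subroutines, to be run only on demand.
>    - Recenter the problem at $F_{L,i_j}$, where $i_j=\max\{k-e_j,0\}$.
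>    - At a node $y$ with $\ell(y)\le e_j$, evaluate the exit at level $i_j$ and always mark $y$.
>    - At other nodes, evaluate the exit at level $k+12$ and mark at random as in Lemma 4.
>    - Let $P_{j+1}$ run $P_j$ until the next marked node.
> 3. Move to the first node, possibly $x$ itself, that is marked by all stages. From there, sample a hindsight cost along $P_{J+1}$ as in Lemma 2.
> 4. Add an estimate of the recentered cost of that move, subtract $\theta^k/6$, and return the result.

Appendix B specifies every subroutine.

## 5 INTERACTION UPPER BOUNDS

**Reference-dependent Upper Bound.** Our first result concerns the return available on trajectories whose actions the reference policy considers plausible.

**Definition 1 (Covered Value).** With $\xi$ denoting the complete trajectory, let

$$V_{\mu,B}:=\max_\pi\ \mathbb E_\pi\big[R\,\mathbb 1\{\mu(\xi)\ge1/B\}\big],$$

where the maximum is over all admissible history-dependent policies.

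**Theorem 1 (Reference-dependent Upper Bound).** *For every MDP with abstention and resets, every reference policy $\mu$ and every $B\ge1$, multilevel thinning $\varepsilon$-attains $V_{\mu,B}$ at cost $H(B/\varepsilon)^{O(1)}$. The factor $H$ may be replaced by any bound $H'\ge1$ on the number of base actions that $\mu$ can play in an episode.*

**Instance-dependent Upper Bound.** We next dispense with the reference policy.

**Definition 2 (Trajectory Tree Size).** Let $W_{H+1}\equiv1$ and

$$W_h(s):=1+\sum_{a\in\mathcal A_h(s)}(P_hW_{h+1})(s,a),\qquad W:=W_1(s_1).$$

Thus $W-1$ is the expected number of interactions needed to try every admissible base action once at every state reached.

**Theorem 2 (Instance-dependent Upper Bound).** *There is an algorithm that, for every MDP with abstention and resets, and given any $\overline W\ge W$, $\varepsilon$-attains $V^\star$ at cost $(\overline W/\varepsilon)^{O(1)}$.*

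In a deterministic MDP, $W-1$ is the cost of exhaustive search. Theorem 2 says that randomness in the environment raises this cost by at most a polynomial, however many random transitions lie between decisions.

**Remark 1.** *We have not optimized the exponents, and those given by the proofs are very large. The theorems establish polynomial complexity and do not provide a practical planner.*

## 6 ILLUSTRATIVE EXAMPLES

The calculations for this section are in Appendix D. All three examples assume resets.

**Example 1 (Fixed Base Policy).** Suppose the agent only decides when to abstain from a given, possibly randomized, base policy. Then $W=H+1$. If a bound $d\ge\max\{d^\star,1\}$ is known, the cost is $(d/\varepsilon)^{O(1)}$. The effective horizon of Anonymous (2027) therefore controls this case on any state space.

**Example 2 (At Most $m$ Corrections).** Suppose the agent may also replace the base policy's proposed action at most $m$ times, at steps that it chooses adaptively. Then

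$$W=\sum_{j=0}^m\binom{H+1}{j+1}(A-1)^j.\tag{2}$$

The cost is $(AH)^{O(m+1)}\varepsilon^{-O(1)}$. Neither the horizon nor the accuracy appears in an exponent, and the exponent of $1/\varepsilon$ does not grow with $m$. For $m\ge1$, $A\ge2$, $H\ge16$ and $\varepsilon\le1/128$, the worst-case cost is $(W/\varepsilon)^{\Theta(1)}$.

**Example 3 (Covered Deterministic Policies).** Let $\mu_0$ be a model over admissible base actions, such as a pretrained language model acting in a stochastic environment. Fix $B_0\ge1$. At cost $(HB_0/\varepsilon)^{O(1)}$, the agent earns at least

$$\mathbb E_\pi[R]-H\,\mathbb P_\pi\Big(\prod_{h<\tau}\mu_0(a_h\mid s_h)<1/B_0\Big)-\varepsilon H$$

for every policy $\pi$ simultaneously. Here $\tau$ is the abstention step, or $H+1$ if there is none. For deterministic $\pi$, the middle term vanishes when its likelihood ratio against $\mu_0$ is at most $B_0$. Coverage is needed only up to the moment of abstention.

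## 7 INTERACTION LOWER BOUNDS

RL without abstention is statistically tractable under linear Bellman completeness (Zanette et al., 2020). With resets, it is also tractable when all policies have linear action values (Yin et al., 2022). One might hope that these assumptions on the base MDP would replace $W$ by the feature dimension. They do not.

**Theorem 3 (Tree-size Lower Bound).** *Fix a rooted tree with $M\ge8$ leaves, all at depth $h_0$. Let $H\ge2h_0+2$ and $\varepsilon\le1/128$. There is a finite family of MDPs with fallback $G_h\equiv(H-h+1)/2$ and the following properties.*

1. *The admissible action sequences of the first $h_0$ steps form the given tree, and $W\le M(H+1)$.*
2. *There is a known scalar feature $\phi$ such that every non-abstaining policy has $Q_h=(H-h+1)\phi$. Without abstention, the Bellman backup of $t\phi$ is $(1+t)\phi$ for every $t\in\mathbb R$.*
3. *Suppose a procedure with resets estimates $V^\star$ to within $\varepsilon H$ with probability $3/4$ on every member, or earns expected return at least $V^\star-\varepsilon H$ on every member. Then it uses at least $M/(12000\varepsilon^2)$ expected interactions on some member.*

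Taking $h_0=1$ and $H=4$ gives $\Omega(W/\varepsilon^2)$. Taking the complete $A$-ary tree gives $A^{\Omega(H)}$ for $A\ge2$. Hence a known, state-independent fallback can turn a problem that requires no learning into an exponentially hard one. The reason is that abstention rewards favorable risks, which expected base values do not record. The theorem does not concern linear MDPs, where the transition kernel itself is linear.

**Proposition 1 (Resets Are Necessary).** *Let $S\ge2$, $A=1$ and $H=3$, so that $W\le4$. For $K\le S/2$, every learner without resets has expected regret at least $K/8$ over $K$ episodes on some such MDP.*

## 8 CONCLUSION

With resets, the cost of RL with abstention is polynomial in a known bound on the expected size of one trajectory tree and in the inverse accuracy. In the worst case, no sub-polynomial dependence on this size is possible. The optimal exponents remain open. It is also open here whether Example 3 extends to randomized policies with bounded likelihood ratio, whose individual action sequences may all be very unlikely.

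## A SUMMARY OF NOTATIONS

**Stopping problems.** A *stopping problem* $\mathcal P=(P,c,g)$ consists of a finite acyclic Markov chain, a running cost $c\ge0$ at nonterminal nodes, and an exit cost $g\ge0$ at all nodes. Paths are written $x_0,\dots,x_T$, with $x_T$ terminal.

| Notation | Description |
|---|---|
| $C_t$ | Accumulated cost $\sum_{i<t}c(x_i)$. Note that $C_{t+1}$ is known at time $t$. |
| $D$ | Value: $D=g$ at terminal nodes, and $D=\min\{g,c+PD\}$ elsewhere. |
| $\gamma$ | Gap of continuing: $c+PD-D=(c+PD-g)^+$. |
| $Z_t$, $Y$ | $Z_t=C_t+g(x_t)$, and the hindsight cost $Y=\min_{t\le T}Z_t$. |
| $\Psi$, $\psi$ | Hindsight value $\Psi(x)=\mathbb E_xY$, and hindsight gap $\psi=c+P\Psi-\Psi$. |
| Subsolution | A function $F$ with $F\le c+PF$ at nonterminal nodes. |
| Range $\Delta$ | $D\le\Delta$ at every node. |
| $M$-short | $\mathbb E\sigma\le M(1+\mathbb EC_\sigma)$ for every start and every randomized stopping time $\sigma\le T$. |
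| Oracle | Subroutines that sample $P(\cdot\mid x)$ and give unbiased estimates of $c(x)$ and $g(x)$ with variance at most $1$. |

If $Y_1$ is the hindsight cost of the path from $x_1$, then $Y=\min\{g(x_0),c(x_0)+Y_1\}$. Therefore

$$\psi(x)=\mathbb E_x\big(c(x)+Y_1-g(x)\big)^+\ge(c(x)-g(x))^+.\tag{3}$$

**Thinning.** A *schedule* is a function $p$ with values in $[0,1]$ that equals $1$ at terminal nodes. Mark each visited node $x$ independently with probability $p(x)$. Let $P^p$ be the law of the first marked node after time $0$, and let $c^p$ be the expected cost of reaching it. The thinned problem $\mathcal P^p=(P^p,c^p,g)$ has the same nodes as $\mathcal P$. Its value is denoted by $D^p$.

The *lift* of a function $f$ is

$$f^\uparrow=pf+(1-p)(c^p+P^pf),$$

with $f^\uparrow=f$ at terminal nodes. Lifting is monotone and commutes with adding constants. Conditioning on the first step gives

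$$c^p+P^pf=c+Pf^\uparrow.\tag{4}$$

Put $U=(D^p)^\uparrow$ and $Q=c+PU$. By (4) and backward induction,

$$D^p=\min\{g,Q\},\qquad U=Q-p(Q-g)^+,\qquad D\le D^p\le U.\tag{5}$$

**Costs.** Every subroutine call uses fresh randomness, and all bounds on expected cost are uniform over nodes. Expected costs therefore multiply under composition, including when the number of calls is chosen adaptively.

## B PROOF OF THEOREM 1

The theorem follows from the next proposition. Appendix B.1 proves it using the lemmas of Appendices B.2 and B.3. Cost is counted in transitions of the tree of Section 4.

**Proposition 2 (Multilevel Representation).** *There are absolute constants $\Gamma,\Xi$ and, for all integers $L,k\ge0$, functions $F_{L,k}$ on $\mathcal X_L$ with $F_{L,0}=0$, such that:*

*(a) $F_{L,k}\le PF_{L,k}$ at nonterminal nodes, and $0\le D^\star-F_{L,k}\le\theta^k$ at all nodes.*

*(b) For $k\ge1$, the difference $f_{L,k}=F_{L,k}-F_{L,k-1}$ has an unbiased estimator at every node, with variance at most $\theta^{2k}$ and expected cost at most $\Gamma^L\Xi^k$.*

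By (a), $|f_{L,k}|\le\theta^{k-1}$. The estimator in (b) thus has second moment at most $3\theta^{2k}$.

*Proof of Theorem 1.* A trajectory satisfies $\mu(\xi)\ge1/B$ exactly when none of its actions was discarded. Since returns are nonnegative,

$$V_{\mu,B}=H\big(1-\mathbb ED^\star(y)\big),$$

where $y$ is the first node reached. This also holds when the initial state is random and can be sampled.

Take $L=\lceil\log_2B\rceil$ and the least $k$ with $\theta^k\le\varepsilon/2$. Draw $y$ and add one estimate of each of $f_{L,1}(y),\dots,f_{L,k}(y)$. The sum has mean within $\varepsilon/2$ of $\mathbb ED^\star(y)$. Its $L^2$ norm is at most $\sqrt3\sum_{t\ge1}\theta^t\le6$. The median of $O(\log(2/\delta))$ averages, each of $O(\varepsilon^{-2})$ copies, has error at most $\varepsilon$ with probability $1-\delta$. The total cost is $(B/\varepsilon)^{O(1)}\log(2/\delta)$.

To play an episode, estimate $PD^\star(x)$ and $P'D^\star(x)$ in the same way at each nonterminal node $x$ reached. Use accuracy and failure probability $\varepsilon/(4B)$, and take the move with the smaller estimate. Each decision adds at most $\varepsilon/B$ to the expected loss. By (1), there are fewer than $B$ decisions. If all actions at a history were discarded, abstain.

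Each tree transition uses at most $H$ interactions, or at most $H'$ under the stated condition. □

### B.1 Construction of the Levels

*Proof of Proposition 2.* We induct on $L$ and, for fixed $L$, on $k$. Suppose $F_{L,0},\dots,F_{L,k}$ have been constructed, along with all levels for smaller $L$.

**Step 1: Approximate exits.** At nonterminal nodes, define

$$g_i(x)=P'F_{L-\ell(x),i}(x)+\theta^i.$$

At terminal nodes, let $g_i=g^\star$. Then $g^\star\le g_i\le g^\star+\theta^i$.

From now on, measure all values in units of $\theta^k/24$. Level $i$ has error at most $24\theta^{i-k}$ in these units. Since $24\theta^{12}\le1$, the function $\bar g:=g_{k+12}$ satisfies

$$g^\star\le\bar g\le g^\star+1.$$

For $t\le k+12$, a sample of an available level $t$ has second moment $O(4^{k+12-t})$. Averaging $O(8^{k+12-t})$ copies reduces its variance to at most $2^{-(k+12-t)}/4$. Hence any sum of distinct available levels can be estimated without bias and with variance at most $1/2$. The same holds for its $P'$-average, by drawing a new successor for each copy. We call this operation an *evaluation*.

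**Step 2: The stages.** Take $e_j$ and $i_j$ from Algorithm 1, and set

$$\Delta_j=96\cdot2^{e_j},\qquad\Phi_j=F_{L,i_j},\qquad\mathcal K_j=\{x\text{ nonterminal}:\ell(x)\le e_j\}.$$

Level $i_j$ has error at most $\Delta_j/4$. The $e_j$ are distinct and $e_{j-1}\le2e_j+1$, so

$$\sum_j2/\Delta_j\le1/24,\qquad\sum_j\Delta_j^{-2}\le1/24,\qquad\Delta_{j-1}\le\Delta_j^2.\tag{6}$$

By (1), the weights $w'$ along a $P$-path sum to at most $2^L$. A node of $\mathcal K_j$ has $w'>2^{L-e_j-1}$. A path therefore meets $\mathcal K_j$ at most $2^{e_j+1}\le\Delta_j$ times.

We construct schedules $p_j$ in order and set $P_{j+1}=P_j^{p_j}$. Let $\bar D_j$ be the value of $(P_j,0,\bar g)$. We maintain

$$D^\star\le\bar D_j\le D^\star+1+\sum_{l<j}\Delta_l^{-2}\le D^\star+2,\tag{7}$$

which holds for $j=0$.

Let $g_j^+=g_{i_j}+1$ on $\mathcal K_j$, and let $g_j^+=\bar g$ elsewhere. Then $\bar g\le g_j^+\le\bar g+\Delta_j/4+1$. Define

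$$c_j=P_j\Phi_j-\Phi_j,\qquad\mathcal P_j=(P_j,c_j,\bar g-\Phi_j),\qquad\mathcal P_j^+=(P_j,c_j,g_j^+-\Phi_j).$$

The running costs are nonnegative by (a) and optional stopping. The exit costs are nonnegative because $\Phi_j\le D^\star\le g^\star$. The value of $\mathcal P_j$ is $\bar D_j-\Phi_j$. The value of $\mathcal P_j^+$ is therefore at most $\Delta_j/2+3\le\Delta_j$.

Step 3 uses only the schedules of earlier stages to show that $\mathcal P_j^+$ is $\Delta_j^{O(1)}$-short and has an oracle. Lemma 4 then supplies $p_j$. Part (i) of that lemma, together with (5), gives (7) for $j+1$.

**Step 3: Oracles and shortness.** The exit cost of $\mathcal P_j^+$ is estimated by at most two evaluations.

For $j=0$, we have $\Phi_0=c_0=0$. Paths have length at most $2^L\le\Delta_0$, which gives shortness.

For $j\ge1$, Lemma 4 at stage $j-1$ supplies samples of $P_j$ and unit-variance estimates of $P_j\Phi_{j-1}-\Phi_{j-1}$. Let $\varphi=\Phi_j-\Phi_{j-1}$, so that $|\varphi|\le\Delta_{j-1}/4$. Draw a fresh $y\sim P_j(\cdot\mid x)$, add an evaluation of $\varphi(y)$, and subtract an evaluation of $\varphi(x)$. The result is unbiased for $c_j(x)$ and has variance at most $\Delta_{j-1}^2$. Averaging $\Delta_{j-1}^2$ copies completes the oracle.

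By Lemma 4(ii), the thinned problem at stage $j-1$ is $1000\Delta_{j-1}^9$-short. Recentering by $\varphi$ changes $\mathbb EC_\sigma$ by $\mathbb E\varphi(x_\sigma)-\varphi(x_0)$, whose absolute value is at most $\Delta_{j-1}/2$. Hence $\mathcal P_j^+$ is $1000\Delta_{j-1}^{10}$-short. By (6), this bound is $\Delta_j^{O(1)}$, with an exponent independent of $j$.

**Step 4: The next level.** Write $F=F_{L,k}$ and $p=p_0\cdots p_J$. Since $e_J=0$, we have $\Phi_J=F$ and $\mathcal K_J=\varnothing$. Successive thinnings multiply their schedules, so

$$\mathcal P_{\rm fin}:=\mathcal P_J^{p_J}=(P,\,PF-F,\,\bar g-F)^p.$$

All lifts in this step refer to the thinning on the right. The problem $\mathcal P_{\rm fin}$ has an oracle and is $O(1)$-short. By (7), its value satisfies

$$D^\star-F\le D_{\rm fin}\le D^\star-F+2\le26.$$

The gap of $\mathcal P_j$ is $\gamma_j=(P_j\bar D_j-\bar g)^+$, which does not depend on the centering. The gap of $\mathcal P_{\rm fin}$ is $\gamma_{J+1}$, given by the same formula. Equations (4) and (5) and Lemma 4(i) give

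$$\gamma_j\le\gamma_{j+1}\le\gamma_j+\Delta_j^{-2},\qquad(1-p)\gamma_0^2\le\sum_j(1-p_j)\gamma_j^2\le1/24.$$

Since $\gamma_{J+1}\le\gamma_0+1/24$, it follows that

$$(1-p)\gamma_{J+1}^2\le1.\tag{8}$$

In particular, $D_{\rm fin}^\uparrow=D_{\rm fin}+(1-p)\gamma_{J+1}$ lies between $D^\star-F$ and $D^\star-F+3$.

Apply Lemmas 1 and 2(ii) to $\mathcal P_{\rm fin}$ with $\Delta=26$ and $\zeta=1/2$. They give a subsolution $\widetilde\Psi$ of $\mathcal P_{\rm fin}$ with

$$D_{\rm fin}-13.5\le\widetilde\Psi\le D_{\rm fin}+0.5.$$

Define $f_{L,k+1}=\widetilde\Psi^\uparrow-4$. Then

$$0\le D^\star-F-f_{L,k+1}\le17.5\le24\theta.$$

The subsolution property and (4) give $\widetilde\Psi^\uparrow\le PF-F+P\widetilde\Psi^\uparrow$. This proves (a) for $F_{L,k+1}=F+f_{L,k+1}$.

To estimate $\widetilde\Psi^\uparrow(x)$, flip the coins $p_0(x),\dots,p_J(x)$. If all succeed, estimate $\widetilde\Psi(x)$. Otherwise, estimate $c_{\rm fin}(x)+\widetilde\Psi(y)$ for a fresh $y\sim P_{J+1}(\cdot\mid x)$. This is unbiased. We have $|\widetilde\Psi|\le27$ and $c_{\rm fin}\le\gamma_{J+1}+26$, so (8) bounds the second moment by an absolute constant. Averaging constantly many copies gives the variance required in (b).

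**Step 5: The cost.** Let $R_j$ be the expected number of calls that the new estimator makes to the oracle of $\mathcal P_j^+$. Here the estimators of previously constructed levels are treated as black boxes. Lemma 4(iii) and Steps 3 and 4 give

$$R_J=O(1),\qquad R_j\le\Delta_j^{O(1)}(R_{j+1}+1).$$

There are at most $e_j+1$ stages from $j$ onward, and $\sum_{l\ge j}e_l\le2e_j$. Hence

$$R_j\le2^{O(e_j+1)}.\tag{9}$$

Besides calling stage $j-1$, a call to stage $j$ makes $\Delta_j^{O(1)}$ evaluations. These use the estimator of $f_{L-\ell,t}$, with $\ell\ge0$ and $t\ge1$, in only two situations:

- For centering or for a coarse exit. Then $t\le i_j$, so $e_j\le k-t$.
- For an accurate exit. Then $e_j<\ell$ and $t\le k+12$.

In both situations, $e_j\le\ell+k+12-t$. Sum (9) over the stages that satisfy this inequality, and include the averaging in Step 1. For an absolute constant $\Lambda\ge2$, the expected costs $N_{L,k}$, rounded up to at least one, then satisfy

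$$N_{L,k+1}\le\Lambda^{L+k+13}+\sum_{t=1}^k\Lambda^{k+13-t}N_{L,t}+\sum_{\ell=1}^L\sum_{t=1}^{k+12}\Lambda^{\ell+k+13-t}N_{L-\ell,t}.$$

The first term counts the transitions at stage $0$.

Choose $\Xi=4\Lambda^{13}$ and $\Gamma=4\Lambda^2\Xi^{12}$. Substitute the inductive bounds and sum the geometric series. The three terms are at most $\Lambda^{13}$, $2\Lambda^{13}$ and $1$ times $\Gamma^L\Xi^k$, respectively. Their sum is at most $\Gamma^L\Xi^{k+1}$. □

### B.2 Hindsight Lemmas

The first lemma shows that one hindsight computation halves the range.

**Lemma 1 (Halving).** *If $\mathcal P$ has range $\Delta>0$, then $0\le D-\Psi\le\Delta/2$ and $\|Y\|_2\le3\Delta$ from every starting node.*

*Proof.* Let $\tau$ be the first time at which $D=g$. Then $Y\le Z_\tau$ and $\mathbb EZ_\tau=D(x_0)$, so $\Psi\le D$. Moreover,

$$\mathbb EC_\tau^2\le2\,\mathbb E\sum_{t<\tau}c(x_t)(C_\tau-C_t)\le2\Delta\,\mathbb EC_\tau\le2\Delta^2.$$

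Since $0\le Y\le C_\tau+\Delta$, the moment bound follows.

Fix $z\ge0$. Let $\sigma$ be the first $t$ such that $Z_t\le z$, or $t=T$, or $C_{t+1}>z$. Then $C_\sigma\le z$. On the event $Y\le z$, we also have $Z_\sigma\le z$. Because $D$ is a subsolution with $D\le\min\{g,\Delta\}$,

$$D(x_0)\le\mathbb E[C_\sigma+D(x_\sigma)]\le z+\Delta\,\mathbb P(Y>z).$$

Integrating over $z\in[0,D(x_0)]$ gives $\Psi\ge D^2/(2\Delta)$. Finally, $D-D^2/(2\Delta)\le\Delta/2$. □

The second lemma implements this computation with noisy costs while preserving the subsolution property exactly.

**Lemma 2 (Sampling in Hindsight).** *Suppose $\mathcal P$ has range $\Delta\ge2$, is $M$-short with $M\ge1$, and has an oracle. Let $\zeta\in(0,1/2]$. Each of the following can be generated with $(M\Delta/\zeta)^{O(1)}$ expected oracle calls:*

*(i) an estimate $\widehat\psi\ge0$ with $\|\widehat\psi-\psi(x)\|_2\le\zeta$;*

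*(ii) an unbiased estimate of $\widetilde\Psi(x)$ with variance at most $1$, where $\widetilde\Psi$ is a fixed subsolution satisfying $|\widetilde\Psi-\Psi|\le\zeta$.*

*Proof.* Set $z=200\Delta^2/\zeta$, $q=\zeta/(24Mz^2)$ and $\eta=q\zeta/36$. By averaging, obtain estimates $\widehat c,\widehat g$ with standard deviation at most $\eta$.

Define $\widehat Y(x)=\widehat g(x)$ at terminal nodes. Elsewhere, define

$$\widehat Y(x)=\min\{\widehat g(x),\ \widehat c(x)+Y'\}.$$

Here $Y'=-1$ with probability $q$. Otherwise, $Y'=\widehat Y(x_1)$ for a fresh $x_1\sim P(\cdot\mid x)$.

Couple the recursion with a complete path and an independent geometric time $K\ge1$ of mean $1/q$. Without noise, the output is $Y$ if $K>T$, and it is $\min\{Y,C_K-1\}$ otherwise. Noise changes the output by at most the sum of $2K$ absolute estimation errors. This sum has $L^2$ norm at most $3\eta/q$. In particular, $\|\widehat Y\|_2\le3\Delta+2$.

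Let $\sigma$ be the last $t\le T$ with $C_t<z$. It is a stopping time because $C_{t+1}$ is known at time $t$. Shortness gives $\mathbb P(K\le\sigma)\le q\,\mathbb E\sigma\le2qMz$. When $Y+1\le z$, truncation changes the output by at most $z$, and only if $K\le\sigma$. Therefore

$$\mathbb E|\widehat Y-Y|\le\frac{\mathbb E(Y+1)^2}{z}+2qMz^2+\frac{3\eta}q\le\frac\zeta4.$$

For (i), use independent calls to form $\widehat c(x)+\widehat Y(x_1)-\widehat Y(x)$. It has bias at most $\zeta/2$ and variance $O(\Delta^2)$. Average $O(\Delta^2/\zeta^2)$ copies and take the positive part.

For (ii), let $\widetilde\Psi=\mathbb E\widehat Y$ and average $O(\Delta^2)$ copies. Since $\widetilde\Psi\ge-1$,

$$\widetilde\Psi\le c+(1-q)P\widetilde\Psi-q\le c+P\widetilde\Psi.$$

□

### B.3 Thinning Lemmas

Marking nodes in proportion to the hindsight gap nearly preserves the value, whatever the path length.

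**Lemma 3 (Safe Thinning).** *Suppose $\mathcal P$ has range $\Delta\ge2$, and let $\lambda=500\Delta^8$. If $p\ge\lambda\psi(1-p)$ at every nonterminal node, then*

$$U\le D+\Delta^{-2}\qquad\text{and}\qquad(1-p)\gamma\le\Delta^{-2}.$$

*Proof.* Let $\rho=\max(U-g)\ge0$. Since $U\le c+PU$, backward induction gives $U\le D+\rho$. By (5),

$$(1-p)\gamma\le(1-p)(Q-g)^+=(U-g)^+\le\rho.$$

It suffices to rule out $\rho>\Delta^{-2}$, so assume this inequality. Put $\Delta'=\Delta+\rho$, so that $0\le U\le\Delta'$. Call a node *bad* if $U-g\ge\rho/4$.

Start at a node $x_0$ with $U(x_0)-g(x_0)=\rho$. Let $\sigma$ be the last $t\le T$ with $C_t\le\Delta'$. We bound the following quantity from both sides:

$$I:=\mathbb E\sum_{t\le\sigma}\psi(x_t)\,\mathbb 1\{x_t\text{ is bad}\}.$$

*Upper bound.* Let $\beta=Q-U=p(Q-g)^+\ge0$. At a bad node,

$$\beta\ge\lambda\psi(1-p)(Q-g)\ge\lambda\psi\rho/4.$$

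By (3), $Q-g\le\psi+\Delta'$. Since $1-p\le1/(1+\lambda\psi)$, a bad node also satisfies

$$\rho/4\le(\psi+\Delta')/(1+\lambda\psi).$$

As $\lambda\rho\ge8$, this implies $\psi\le\Delta'$, and hence $\beta\le2\Delta'$. Optional stopping gives

$$\mathbb E\sum_{t<\sigma}\beta(x_t)=\mathbb E[C_\sigma+U(x_\sigma)]-U(x_0)\le2\Delta'.$$

Adding the possible bad node at time $\sigma$ yields

$$\lambda\rho I/4\le4\Delta'.\tag{10}$$

*Lower bound.* Put $X_t=C_t+U(x_t)$, so that $\rho\le X_0\le\Delta'$. Let $\mathcal E$ be the event that $X_t\ge X_0-\rho/2$ for all $t\le T$.

Replace each running cost by $\min\{c,\Delta'\}$ to obtain $\bar C_t$, and set $\bar X_t=\bar C_t+U(x_t)\le X_t$. This is a submartingale because $U\le\min\{c+PU,\Delta'\}$. Stop it when $\bar X_t<X_0-\rho/2$, or $\bar C_t\ge\Delta'$, or $t=T$.

The stopped value is at most $3\Delta'$. If it is at least $X_0-\rho/2$, then $\mathcal E$ holds, since any later $X_t$ is at least $C_t\ge\Delta'\ge X_0$. Thus $X_0\le X_0-\rho/2+3\Delta'\,\mathbb P(\mathcal E)$, which gives

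$$\mathbb P(\mathcal E)\ge\rho/(6\Delta').$$

Now let $\underline Z_t=\min_{t\le i\le T}Z_i$. This sequence is nondecreasing, and it increases after time $t$ only if $\underline Z_t=Z_t$. Its increment has conditional mean $\psi(x_t)$ given $x_0,\dots,x_t$.

We have $\underline Z_0\le X_0-\rho$. On $\mathcal E$, we also have $\underline Z_T=X_T\ge X_0-\rho/2$. On this event, the increments that start below $X_0-3\rho/4$ therefore total at least $\rho/4$. At each such increment, $X_t-Z_t\ge\rho/4$ and $C_t\le Z_t\le\Delta'$. Hence $x_t$ is bad and $t\le\sigma$. Both conditions are determined at time $t$, so

$$I\ge\frac\rho4\,\mathbb P(\mathcal E)\ge\frac{\rho^2}{24\Delta'}.$$

Combining this with (10) gives $\lambda\le384(\Delta+\rho)^2/\rho^3$. The right side decreases in $\rho$ and is at most $486\Delta^8$ at $\rho=\Delta^{-2}$. This contradicts $\lambda=500\Delta^8$. □

The final lemma implements thinning. It allows a few exits to be known only through upper bounds, provided that their nodes are always marked.

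**Lemma 4 (Thinning with Postponed Exits).** *Let $\mathcal P=(P,c,g)$ and $\mathcal P^+=(P,c,g^+)$, where $g^+\ge g$. Suppose that $g^+=g$ outside a recognizable set $\mathcal K$ of nonterminal nodes, and that every path meets $\mathcal K$ at most $\Delta$ times. Suppose $\mathcal P^+$ has range $\Delta\ge2$, is $M$-short with $M\ge1$, and has an oracle. Then there is a schedule $p$ such that:*

*(i) in the problem $\mathcal P$, we have $U\le D+\Delta^{-2}$ and $(1-p)\gamma^2\le2/\Delta$;*

*(ii) $\mathcal P^p$ is $1000\Delta^9$-short;*

*(iii) a coin of bias $p(x)$, a sample of $P^p(\cdot\mid x)$, and an unbiased estimate of $c^p(x)$ with variance at most $1$ each require $(M\Delta)^{O(1)}$ expected calls to the oracle of $\mathcal P^+$.*

*Proof.* Let $\lambda=500\Delta^8$ and $\zeta=1/(3\lambda M)$. Let $\Psi^+$ and $\psi^+$ be the hindsight value and gap of $\mathcal P^+$. Always mark terminal nodes and nodes of $\mathcal K$. At any other node, estimate $\psi^+$ by Lemma 2(i), and mark with probability $\min\{1,\lambda(\widehat\psi+\zeta)\}$. Let $p$ be the overall marking probability. At these other nodes,

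$$\min\{2/3,\lambda\psi^+\}\le p\le\lambda\psi^++1/M.\tag{11}$$

If $\lambda\psi^+>2$, failing to mark requires $\widehat\psi<\psi^+/2$. Chebyshev's inequality then gives

$$1-p\le4\zeta^2/(\psi^+)^2\le1/(1+\lambda\psi^+).\tag{12}$$

*(i)* Equations (11) and (12) imply $p\ge\lambda\psi^+(1-p)$. Outside $\mathcal K$, the current exit costs of the two problems agree, and the future exit costs of $\mathcal P^+$ are no smaller. Thus (3) gives $\psi^+\ge\psi$ there. On $\mathcal K$, we have $p=1$. Lemma 3 therefore applies to $\mathcal P$ and gives the first claim.

Outside $\mathcal K$, we also have $\gamma\le\psi^++\Delta$. If $\psi^+\le1$, Lemma 3 gives $(1-p)\gamma^2\le\Delta^{-2}(1+\Delta)$. If $\psi^+>1$, equation (12) gives $(1-p)\gamma^2\le4\zeta^2(1+\Delta)^2$. Both bounds are at most $2/\Delta$.

*(ii)* A stopping time $\sigma'$ of the thinned chain corresponds to a randomized stopping time $\sigma$ of the original chain with the same expected cost. The time $\sigma'$ counts the marks at times $1,\dots,\sigma$. Optional stopping and $0\le\Psi^+\le\Delta$ give

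$$\mathbb E\sum_{t<\sigma}\psi^+(x_t)\le\mathbb EC_\sigma+\Delta.$$

Using (11) and shortness,

$$\mathbb E\sigma'=\mathbb E\sum_{t=1}^\sigma p(x_t)\le1+\Delta+\lambda(\mathbb EC_\sigma+\Delta)+\frac{\mathbb E\sigma}M\le2\lambda\Delta(1+\mathbb EC_\sigma).$$

*(iii)* The cost of a coin follows from Lemma 2. To sample $P^p(\cdot\mid x)$, draw $y_0\sim P(\cdot\mid x)$ and continue to the first marked time $\nu\ge0$. Measure accumulated cost from $y_0$. For any $y_0$,

$$\mathbb EC_\nu\le U(y_0)\le\Delta+1,\qquad\mathbb E\nu\le M(\Delta+2).$$

This bounds the cost of a transition.

Using fresh cost estimates, $\widehat c(x)+\sum_{t<\nu}\widehat c(y_t)$ is unbiased for $c^p(x)$. Its variance is at most $1+\mathbb E\nu+\mathbb EC_\nu^2$. Since $c\le\gamma+\Delta$, part (i) gives $(1-p)c^2\le3\Delta^2$. Hence

$$\mathbb EC_\nu^2=\mathbb E\sum_{t<\nu}c(y_t)^2+2\,\mathbb E\sum_{t<\nu}c(y_t)(C_\nu-C_{t+1})\le3\Delta^2(1+\mathbb E\nu)+2(\Delta+1)^2.$$

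Averaging $(M\Delta)^{O(1)}$ copies gives variance at most $1$. □

## C PROOF OF THEOREM 2

We construct a reference policy that covers an optimal policy, and then apply Theorem 1. Write $x=(h,s)$, and treat abstention as a transition to a terminal state of tree size one. Let $W(x,a)$ be the expected tree size after action $a$. Then $W(x)=\sum_aW(x,a)$, where the sum includes $\widetilde a$.

**Step 1: A proxy for subtree size.** Tree sizes can be heavy-tailed, so we do not estimate their means directly. Put $n=\lceil8\overline W/\varepsilon\rceil$ and $q=1/n$. Color each node of a sampled trajectory tree independently with probability $q$.

Let $u(x)$ be the probability that the tree rooted at $x$ contains a colored node. Let $u(x,a)$ be the mean of $u$ after action $a$. Then $u(x,\widetilde a)=q$, and

$$q\le u(x)\le qW(x),\qquad1-u(x)=\prod_a\big(1-u(x,a)\big).$$

Fix an action $a$, and put $\sigma=\sum_{b\ne a}u(x,b)$. Since $\prod_{b\ne a}(1-u(x,b))\le1/(1+\sigma)$,

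$$\sum_bu(x,b)\le(1+\sigma)\,u(x).\tag{13}$$

A coin of bias $u(x,a)$ can be generated by growing the tree until it is complete or a colored node appears. This takes at most $n$ interactions in expectation.

**Step 2: The reference policy.** If $h>n$, or if $x$ has more than $n$ admissible base actions, let $\mu$ abstain. Otherwise, estimate every $u(x,a)$ from $O(n^3\log(n/\varepsilon))$ coins. By the multiplicative Chernoff bound, all estimates have relative error at most $1/(3n)$, except with probability $\varepsilon/(8n)$. Let $\mu(\cdot\mid x)$ be proportional to the estimates, or uniform if they all vanish.

Draw these estimates whenever a state is generated, and attach them to that state. This defines a finite enlarged MDP in which $\mu$ is readable. Its optimal value is still $V^\star$, since the attachments are independent of future transitions given the original state. One transition of the enlarged MDP costs $n^{O(1)}$ expected interactions.

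**Step 3: Coverage.** Run an optimal policy of the original MDP, and define

$$\sigma_t=\sum_{b\ne a_t}u(x_t,b),\qquad Z=\prod_t\frac{u(x_{t+1})}{u(x_t,a_t)}.$$

The partial products of $Z$ form a martingale, so $\mathbb EZ=1$. Telescoping gives

$$\mathbb E\sum_t\sigma_t\le q\,\mathbb E\sum_t\big(W(x_t)-W(x_{t+1})\big)\le qW\le\varepsilon/8.$$

With probability at least $1-3\varepsilon/8$, we therefore have $\sum_t\sigma_t\le1$, $Z\le8/\varepsilon$, and accurate estimates along the whole trajectory.

On this event, no visited state has more than $n$ admissible base actions. Each base action contributes at least $q$ to $\sum_t\sigma_t$, so the policy must abstain if it makes a decision at step $n+1$. At earlier steps, estimation increases $1/\mu(a_t\mid x_t)$ by a factor of at most $1+1/n$. By (13),

$$\frac1{\mu(\xi)}\le e\prod_t\frac{(1+\sigma_t)\,u(x_t)}{u(x_t,a_t)}\le e^2\,\frac{u(x_1)}q\,Z\le\frac{60\overline W}\varepsilon.$$

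For $B=60\overline W/\varepsilon$, it follows that

$$V^\star-3\varepsilon H/8\le V_{\mu,B}\le V^\star.$$

Apply Theorem 1 to the enlarged MDP with accuracy $\varepsilon/2$ and $H'=n$. The total cost is $(\overline W/\varepsilon)^{O(1)}$. □

## D PROOFS FOR THE ILLUSTRATIVE EXAMPLES IN SECTION 6

**Example 1.** Absorb the base policy's randomness into the transitions. The trajectory tree is then a path with $H+1$ nodes. Given $d$, forbid base actions after step $\lceil2d/\varepsilon\rceil$. By Markov's inequality, this lowers the optimal value by at most $\varepsilon H/2$. The resulting tree size is $O(d/\varepsilon)$. Apply Theorem 2 with accuracy $\varepsilon/2$. □

**Example 2.** Include the proposed action and the number of corrections used in the state. At depth $h$, the tree has

$$b_h=\sum_{j\le m}\binom hj(A-1)^j$$

nodes. Summing over $0\le h\le H$ gives (2), which is at most $(H+1)^{m+1}A^m$. Theorem 2 gives the upper bound.

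For the lower bound, take $h_0=\lfloor H/2\rfloor-1$ and $M=b_{h_0}\ge h_0+1\ge8$. Since $H\le3h_0$, splitting an action sequence into three blocks gives $b_H\le M^3$. Hence $W\le(H+1)b_H\le M^5$. Apply Theorem 3 to the first $h_0$ levels, and give all later actions at a state the same effect. Its proof is unchanged and yields $\Omega(W^{1/5}/\varepsilon^2)$. □

**Example 3.** At each step, let $\mu$ abstain with probability $1/(H+1)$ and otherwise follow $\mu_0$. Since $(1-1/(H+1))^H\ge1/e$,

$$\mu(\xi)\ge\frac1{e(H+1)}\prod_{h<\tau}\mu_0(a_h\mid s_h).$$

Apply Theorem 1 with $B=e(H+1)B_0$, and use $R\le H$. □

## E PROOFS OF THE LOWER BOUNDS

### E.1 Construction of Hard MDP Instances

For the first $h_0$ steps, the agent moves deterministically through the given tree. Leaf $i$ has one base action. It leads to a *good* state with probability $\eta_i/2$, to a *bad* state with probability $\eta_i/2$, and to a *neutral* state otherwise. These three states are absorbing and have one base action each.

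The reward per step is $1$ in the good state, $0$ in the bad state, and $1/2$ everywhere else. The fallback is $G_h=(H-h+1)/2$.

Let $\kappa=32\varepsilon\le1/4$. In the reference instance $\mathcal M_0$, every $\eta_i$ equals $1/2$. The instance $\mathcal M_i$ differs only in having $\eta_i=1/2+\kappa$. The family consists of $\mathcal M_0,\dots,\mathcal M_M$.

### E.2 Proof of Theorem 3

Every level of a trajectory tree has at most $M$ nodes, which proves the first claim.

Let $\phi(s,a)$ be the reward per step at $s$. It is a martingale under every non-abstaining policy, and it does not depend on the action. This proves the second claim.

Put $v=(H-h_0-1)/4\ge H/8$. With optimal abstention afterward, playing leaf $i$ has value $H/2+\eta_iv$. The optimal value in $\mathcal M_i$ therefore exceeds that in $\mathcal M_0$ by $\kappa v\ge4\varepsilon H$.

Suppose the procedure uses $n<\infty$ expected interactions in $\mathcal M_0$, and let $N_i$ count its interactions at leaf $i$. We find a leaf $i$ and an event $E$ such that

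$$\mathbb E_0N_i\le2n/M,\qquad\mathbb P_0(E)\le1/4,\qquad\mathbb P_i(E)\ge3/4.$$

*For estimation,* choose the leaf with the smallest $\mathbb E_0N_i$. Let $E$ be the event that the estimate exceeds $V^\star(\mathcal M_0)+2\varepsilon H$.

*For playing,* stop the transcript before the outcome of the episode's own leaf action. Fewer than half the leaves have $\mathbb E_0N_i>2n/M$, and fewer than half are played with probability above $2/M\le1/4$. Choose a leaf in neither group, and let $E$ be the event that it is played. In $\mathcal M_i$, the expected loss is at least $\kappa v\,\mathbb P_i(E^c)$. Hence $\mathbb P_i(E)\ge3/4$.

One interaction at leaf $i$ contributes divergence

$$\mathrm{kl}(\tfrac12,\tfrac12+\kappa)=-\tfrac12\log(1-4\kappa^2)\le3\kappa^2,$$

and other interactions contribute none. The chain rule and data processing give

$$\tfrac12\log3=\mathrm{kl}(\tfrac14,\tfrac34)\le6\kappa^2n/M.$$

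Thus $n\ge M/(12000\varepsilon^2)$. □

### E.3 Proof of Proposition 1

Let the first transition be uniform over the $S$ states. At step $2$, state $s$ leads deterministically to a state $\omega_s\in\{0,1\}$, whose reward at step $3$ is $\omega_s$. All other rewards are zero. Set $G_2=1/2$ and $G_1=G_3=0$. Draw the bits $\omega_s$ independently and uniformly.

For the analysis, draw $s$ in every episode, even if the learner abstains at step $1$. The optimal return is $\max\{1/2,\omega_s\}$, and the learner never earns more.

In each of the first $K\le S/2$ episodes, $s$ is new with probability at least $1/2$. In that case, $\omega_s$ is independent of the learner's decisions at steps $1$ and $2$. The learner then earns at most $1/2$ in expectation, while the optimal policy earns $3/4$. The expected regret, averaged over $\omega$, is at least $K/8$. Some fixed $\omega$ attains this bound. □
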